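\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sf}{\mathbb{S}^{2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal transport on surfaces in almost linear time]
{Optimal transport between arbitrary point clouds on smooth surfaces in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that optimal transport between $N$ arbitrarily placed points on a smooth closed surface, with the squared geodesic cost, can be solved to a certified additive error $\eps$ in $O(N^{1+\delta}\eps^{-\delta}\log U)$ operations for every $\delta>0$. Here $U$ is a common denominator of the masses. The algorithm is deterministic, and we count real arithmetic operations and evaluations of the distance and its derivatives. Nothing is assumed about the spacing of the points, the curvature, or the cut locus. The same bound holds on compact sets for every smooth two-dimensional cost with invertible mixed Hessian. It also holds for feasible reflector antenna problems on the sphere whose distinct points are $\eps$-separated. The proof shows that the nearly tight constraints of any feasible dual solution are covered by complete bipartite graphs of almost linear total size. This covering property fails on the five-dimensional sphere, and for bounded families of smooth costs the factor $\eps^{-\delta}$ cannot be replaced by a power of $\log(1/\eps)$.
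\end{abstract}

\maketitle

Let $\mu$ and $\nu$ be probability measures on finite subsets $X$ and $Y$ of a surface, and put $N=\abs{X}+\abs{Y}$. We ask how much work is needed to solve
\begin{equation}\label{eq:OT}
\min_{\Pi}\ \sum_{x\in X}\sum_{y\in Y}c(x,y)\,\Pi(x,y),
\end{equation}
where $\Pi\geq0$ ranges over the plans with marginals $\mu$ and $\nu$. Two costs on the sphere motivate the question. The squared geodesic distance is used to adapt meshes~\cite{Weller}, and $-\log\norm{x-y}$ governs the design of reflector antennas~\cite{Wang}.

Hamfeldt and Turnquist~\cite{HT} gave a framework in which monotone schemes for both costs converge on very general point clouds, provided that a modified Monge-Amp\`ere equation has a unique solution. They also pointed to other costs, and to surfaces such as ellipsoids, where the Ma-Trudinger-Wang condition~\cite{MTW} can fail~\cite{FRV} and smooth solutions need not exist. Their framework does not bound the work of a solve. In the implementation~\cite{HTreflector}, one evaluation of the scheme takes $O(N^{5/4})$ operations. Other approaches include Sinkhorn iterations with fast spherical transforms on special grids~\cite{Berman} and sparse multiscale linear programming~\cite{Schmitzer}.

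For a general cost, minimum-cost flow algorithms~\cite{Chen,Brand} solve~\eqref{eq:OT} to high accuracy in time $N^{2+o(1)}$. Faster algorithms have relied on special costs. For the Euclidean distance there are approximation schemes that are nearly linear in $N$ and polynomial in $1/\eps$~\cite{FoxLu,KNP}. For the squared Euclidean distance in the plane with equal masses, scaling methods take about $N^{3/2}$ steps~\cite{SA}. Lahn and Raghvendra~\cite{LR} reached $N^{5/4}$, up to logarithms and a polynomial in $1/\eps$, and asked for nearly linear time. We know of no earlier almost linear bound at accuracy $N^{-O(1)}$ for arbitrary point clouds on the sphere, with either cost.

Three difficulties stand in the way. (1)~The points may cluster at many scales or lie along curves, so counting by volume gives no sparsity. All $\abs X\abs Y$ dual constraints can be tight at once. (2)~A general cost has no bilinear structure, and without a curvature condition its Laguerre cells need not be connected. (3)~The squared distance is singular on the cut locus, and its smooth branches blow up at conjugate points.

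In this article we overcome all three and obtain an almost linear bound on every smooth closed surface (Theorem~\ref{thm:main}). The main step is a structure theorem for the nearly tight dual constraints (Theorem~\ref{thm:cover}). On a small set of nearly tight pairs, any nondegenerate cost is close to a bilinear form plus a polynomial in one source coordinate and one target coordinate. A martingale argument shows that too many tight pairs must form a grid at some pair of scales, and a grid forces the polynomial to be trivial. Conjugate points are handled by tracking where a geodesic crosses a fixed transversal. We work with the linear program~\eqref{eq:OT} in place of a finite difference scheme. Remark~\ref{rem:convergence} connects the output with the continuous problem of~\cite{HT}.

\section{Background}\label{sec:background}

\subsection{Discrete optimal transport}
Functions $u:X\to\R$ and $v:Y\to\R$ are \emph{feasible} if their \emph{slack}
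\[ s(x,y)=c(x,y)+u(x)+v(y) \]
is nonnegative on $X\times Y$. An \emph{$\eps$-solution} consists of a plan $\Pi$ and a feasible pair with $\sum s\,\Pi\leq\eps$. By weak duality, the cost of $\Pi$ is then within $\eps$ of the minimum.

\begin{hypothesis}[Conditions on the cost]\label{hyp:cost}
One of the following holds.
\begin{enumerate}
\item[(a)] $X$ and $Y$ lie in fixed compact subsets of two surfaces. Near the product of these subsets, $c$ is $C^\infty$ and $\det D^2_{xy}c\neq0$.
\item[(b)] $X$ and $Y$ lie on a fixed closed connected $C^\infty$ Riemannian surface $\Sigma$, and $c=\frac12d_\Sigma^2$.
\item[(c)] $X,Y\subset\Sf$ and $c=-\log\norm{x-y}$. Some plan has finite cost, and $\norm{x-y}\geq\eps$ whenever $x\in X$ and $y\in Y$ are distinct.
\item[(d)] $X,Y\subset[0,1]^2$ and $c=\norm{x-y}^p$ for a fixed $p>0$, $p\neq1$.
\end{enumerate}
\end{hypothesis}

An \emph{operation} is a real arithmetic operation, a comparison, a rounding to an integer, or an evaluation of the cost or of one of finitely many fixed coordinate charts. In case~(b) we may also evaluate $d_\Sigma$ and its derivatives of order at most three at points where it is smooth. On the sphere all of these are elementary functions.

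\begin{theorem}[Almost linear time]\label{thm:main}
Assume Hypothesis~\ref{hyp:cost}, and let all masses be integer multiples of $1/U$, where $U\geq2$. For every $\delta>0$ there is a deterministic algorithm that, given $\eps\in(0,1)$, computes an $\eps$-solution in
\[ O\bigl(N^{1+\delta}\eps^{-\delta}\log U\bigr) \]
operations. The algorithm and the implied constant depend only on $\delta$ and on the fixed cost and domains.
\end{theorem}

Throughout, $\delta\in(0,1)$, and $C$ denotes constants that may depend on $\delta$ and the cost. In exponents written $O(\delta)$ the implied constant is absolute, so it can be removed by renaming $\delta$.

\subsection{Covers}
A \emph{block} is a product $A\times B\subset X\times Y$, and its \emph{weight} is $\abs A+\abs B$. The weight of a family of blocks is the sum of their weights. The \emph{cross difference}
\[ \Delta(x,x';y,y')=s(x,y)-s(x,y')-s(x',y)+s(x',y') \]
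does not depend on $u$ or $v$. The \emph{oscillation} of a block is the maximum of $\abs\Delta$ on it.

\begin{definition}[Cover]
A \emph{$(t,T)$-cover} is a family of blocks that contains every pair with $s\leq t$ and no pair with $s>T$.
\end{definition}

\begin{theorem}[Sparse covers]\label{thm:cover}
Under Hypothesis~\ref{hyp:cost}, for every $\delta>0$ there is a constant $K\geq1$ with the following property. For all $X$, $Y$, all feasible $u$, $v$, all $\eps\in(0,1)$, and all $t\geq\eps$, a $(t,Kt)$-cover can be listed in at most $KN^{1+\delta}\eps^{-\delta}$ operations. In particular, its weight obeys the same bound.
\end{theorem}

This is proved in Sections~\ref{sec:model} and~\ref{sec:surfaces}. Blocks of small oscillation will be finished off by the following observation.

\begin{lemma}[Pruning]\label{lem:prune}
Let $s\geq0$ on a block with oscillation at most $\omega$. In time linear in its weight, one can find a sub-block that contains all its pairs with $s\leq t$ and on which $s\leq2t+3\omega$.
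\end{lemma}

\begin{proof}
Fix $y_0\in B$ and let $x_0\in A$ minimize $s(\cdot,y_0)$. Keep those $x$ with $s(x,y_0)-s(x_0,y_0)\leq t+\omega$ and those $y$ with $s(x_0,y)\leq t+\omega$. Both quantities are nonnegative, and their sum differs from $s(x,y)$ by at most $\omega$. This gives both claims.
\end{proof}

\subsection{From covers to transport plans}
We use the following result of van den Brand et al.~\cite[Theorem~1.1]{Brand}. Consider a network with $m$ arcs, integer demands and capacities bounded by $U$, and integer costs bounded by $V$ in absolute value. Then a minimum-cost flow can be found deterministically in time $m^{1+o(1)}\log U\log V$.

Optimal dual variables are distances from an added root in the residual network. They are obtained from a second minimum-cost flow that sends one unit from the root to every vertex, since each arc used by that flow is tight.

Replacing a complete bipartite graph by one extra vertex is an idea of Feder and Motwani~\cite{FM}. Improving a crude dual approximation by iteration is in the spirit of Sherman~\cite{Sherman} and Zuzic~\cite{Zuzic}.

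\begin{proof}[Proof of Theorem~\ref{thm:main}, assuming Theorem~\ref{thm:cover}]
Put $t_0=\eps/(5K^2)$ and $\operatorname{gap}(s)=\min_\Pi\sum s\,\Pi$. Start from constant feasible $u$, $v$ for which the finite slacks are at most $C/\eps$.

In each round, compute a $(t,Kt)$-cover for $t=t_0,2t_0,4t_0,\dots$, until $t$ exceeds the current bound on the finite slacks. For each block $A\times B$ at level $t$, create a vertex with arcs of cost $t$ from $A$ and arcs of cost $0$ to $B$. Let $\tilde s(x,y)$ be the cost of the cheapest path from $x$ to $y$. Then
\[ s/K\leq\tilde s\leq2s+t_0. \]
After scaling masses by $U$ and costs by $1/t_0$, the network is integral. A minimum-cost flow gives functions $\alpha$, $\beta$ with $\alpha(x)+\beta(y)\leq\tilde s(x,y)$ and $\sum\alpha\mu+\sum\beta\nu=\operatorname{gap}(\tilde s)$. Replace $u$ by $u-(\alpha-t_0)/2$ and $v$ by $v-\beta/2$. The new slack $s'$ is nonnegative, and
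\[ \operatorname{gap}(s')=\operatorname{gap}(s)-\frac{\operatorname{gap}(\tilde s)-t_0}2\leq\Bigl(1-\frac1{2K}\Bigr)\operatorname{gap}(s)+\frac{t_0}2. \]

After $C\log(2/\eps)$ rounds, $\operatorname{gap}(s)\leq2Kt_0$. Solve one more flow problem, and pair incoming with outgoing flow greedily at each extra vertex. This takes linear time and gives a plan with
\[ \sum s\,\Pi\leq K\operatorname{gap}(\tilde s)\leq K(4Kt_0+t_0)\leq\eps. \]

A simple residual path has $O(N)$ arcs, so the bound on the finite slacks grows by a factor $O(N)$ per round. Hence the number of levels and the logarithm of the largest integer cost are at most $C\log^2(N/\eps)$. The stated running time follows.
\end{proof}

\section{A Polynomial Model}\label{sec:model}

We first construct covers for slacks of a special form. Section~\ref{sec:surfaces} will show that every nondegenerate cost looks like this on small blocks.

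\begin{definition}[Model]
A \emph{model of degree $d\geq2$} is a nonnegative function
\begin{equation}\label{eq:model}
s(x,y)=P_x(b_y)+Q_y(a_x)+k(a_x,b_y)
\end{equation}
on a finite product $X\times Y$. Here $a_x,b_y\in[0,1)$, the functions $P_x$, $Q_y$ are affine, and $k$ is a polynomial of degree at most $d$ in each variable. The model is \emph{normalized} if the slopes of $P_x$, $Q_y$ and the coefficients of $k$ lie in $[-1,1]$.
\end{definition}

The data $(a_x,P_x)$ and $(b_y,Q_y)$ are arbitrary and may repeat. We say that $x$ lies \emph{over} an interval $I$ if $a_x\in I$, and similarly for $y$. A monomial $a^ib^j$ is \emph{curved} if $i,j\geq2$. All other monomials of $k$ can be absorbed into $P_x$ and $Q_y$.

\begin{proposition}[Covers for the model]\label{prop:model}
For every $d$ and $\delta$ there are arbitrarily small $\ell>0$ such that every normalized model of degree $d$ has an $(\ell^{2d+2},C_d\ell)$-cover of weight at most $\ell^{-\delta}N$. Points with the same data belong to the same blocks.
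\end{proposition}

The proof occupies the rest of this section.

\subsection{Flat blocks}
Without curved monomials the problem is elementary. The next lemma is a discrete form of the partial Legendre transform, which also underlies the network of~\cite{ABGV} for the quadratic cost on a Cartesian grid.

\begin{lemma}[Crossing]\label{lem:crossing}
Suppose that $s\geq0$ and $\abs{s(x,y)-P_x(b_y)-Q_y(a_x)}\leq\kappa$ for all $x$, $y$. If
\[ s(x,y_\pm)\leq\tau,\quad s(x_\pm,y)\leq\tau,\quad a_{x_-}\leq a_x\leq a_{x_+},\quad b_{y_-}\leq b_y\leq b_{y_+}, \]
then $s(x,y)\leq2\tau+4\kappa$.
\end{lemma}

\begin{proof}
Choose independent random $x'\in\{x_\pm\}$ and $y'\in\{y_\pm\}$ with $\Ex a_{x'}=a_x$ and $\Ex b_{y'}=b_y$. The affine terms contribute zero to $\Ex\Delta(x,x';y,y')$, which is therefore at most $4\kappa$. Now use $s(x',y')\geq0$.
\end{proof}

\begin{lemma}[Flat covers]\label{lem:flat}
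In the setting of Lemma~\ref{lem:crossing}, suppose that all slopes are bounded by $C_0$ and that $\kappa\leq C_0\ell$, where $\ell<1/2$. Then there is an $(\ell,C\ell)$-cover of weight at most $CN\log^2(1/\ell)$, with $C$ depending only on $C_0$.
\end{lemma}

\begin{proof}
Round $a_x$ and $b_y$ down to a dyadic lattice with spacing in $(\ell/2,\ell]$. This increases $\kappa$ by at most $2C_0\ell$. Let $H_x$ be the smallest lattice interval containing all $b_y$ with $s(x,y)\leq\ell$, and define $H_y$ symmetrically. Partition each into $O(\log(1/\ell))$ dyadic pieces. For dyadic intervals $I$, $J$ form the block
\[ \{x: a_x\in I,\ J\text{ is a piece of }H_x\}\times\{y: b_y\in J,\ I\text{ is a piece of }H_y\}. \]
These blocks contain exactly the pairs with $b_y\in H_x$ and $a_x\in H_y$. They include all pairs with $s\leq\ell$, and $s\leq C\ell$ on them by Lemma~\ref{lem:crossing}. Each point lies in $O(\log^2(1/\ell))$ of them.
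\end{proof}

\subsection{Grids}
We now identify a configuration that curved monomials forbid, and then show that it is unavoidable in a graph with many edges.

\begin{definition}[Grid]
Consider a bipartite graph on $X$, $Y$ and a rectangle $I\times J\subset[0,1)^2$. An \emph{$(m,M,L)$-grid in $I\times J$} consists of the following.
\begin{enumerate}
\item[(a)] Subintervals $I_1<\dots<I_m$ of $I$ of length $M^{-L}\abs I$, separated by gaps of length at least $\abs I/M$, and subintervals $J_1<\dots<J_m$ of $J$ of the same relative sizes.
\item[(b)] Points $x_i$ over $I_i$, each having a neighbour over every $J_j$.
\item[(c)] Points $y_j$ over $J_j$, each having a neighbour over every $I_i$.
\end{enumerate}
\end{definition}

The neighbours may all be different, and $x_i$ need not be adjacent to $y_j$. Let $\kappa_{IJ}$ be the largest absolute value of a curved coefficient of $k$ after $I\times J$ is rescaled to the unit square.

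\begin{lemma}[Grids force flatness]\label{lem:nogrid}
Let $m=d+5$. For every $M$ there are $L$ and $C$, depending only on $d$ and $M$, such that the following holds for every model of degree $d$. If the graph $\{s\leq\tau\}$ has an $(m,M,L)$-grid in $I\times J$, then $\kappa_{IJ}\leq C\tau$.
\end{lemma}

\begin{proof}
Rescale $I\times J$ to the unit square and absorb the monomials that are not curved. Put $\kappa=\kappa_{IJ}$ and $\Gamma=\kappa+\tau$. Constants in this proof do not depend on $L$. By Lemma~\ref{lem:crossing},
\begin{equation}\label{eq:gridBound}
0\leq s(x_i,y_j)\leq C\Gamma,\qquad2\leq i,j\leq m-1.
\end{equation}

If $R(a,b)$ is affine in each variable, we may subtract $R(a_x,\cdot)$ from $P_x$ and add $R(\cdot,b_y)$ to $Q_y$ without changing $s$. Use this to arrange $P_{x_2}=P_{x_{m-1}}=0$. By~\eqref{eq:gridBound}, each $Q_{y_j}$ with $2\leq j\leq m-1$ is bounded by $C\Gamma$ at two separated points, hence on $[0,1]$. Applying~\eqref{eq:gridBound} at $y_2$ and $y_{m-1}$ then gives the same bound for $P_{x_i}$, $2\leq i\leq m-1$.

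Now let $3\leq i,j\leq m-2$. Let $y'$ be a neighbour of $x_i$ over $J_j$, and let $x'$ be a neighbour of $y_j$ over $I_i$. The affine function $Q_{y'}$ is at most $C\Gamma$ at $a_{x_i}$. Since $s\geq0$, it is at least $-C\Gamma$ at $a_{x_2}$ and $a_{x_{m-1}}$, which lie on either side of $a_{x_i}$ at distance at least $1/M$. So $\abs{Q_{y'}}\leq C\Gamma$ on $[0,1]$. In the same way, $\abs{P_{x'}}\leq C\Gamma$. Since $\abs{a_{x'}-a_{x_i}}$ and $\abs{b_{y'}-b_{y_j}}$ are at most $M^{-L}$, we get $\abs{\Delta(x_i,x';y_j,y')}\leq C\Gamma M^{-L}$. Therefore
\[ 0\leq s(x_i,y_j)\leq2\tau+C\Gamma M^{-L}. \]

Interpolate these $(d+1)^2$ values at the nodes $(a_{x_i},b_{y_j})$ by a polynomial of degree $d$ in each variable. The interpolant of $P_{x_i}(b_{y_j})$ is affine in $b$, and that of $Q_{y_j}(a_{x_i})$ is affine in $a$. So the curved coefficients of the interpolant are those of $k$. This gives $\kappa\leq C\tau+CM^{-L}(\kappa+\tau)$, and we take $L$ large.
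\end{proof}

The next lemma is purely combinatorial. Its proof selects good scales by an energy increment, as in the method of local entropy averages~\cite{HS}. For intervals $I$, $J$, let $X_{IJ}$ be the set of points over $I$ having a neighbour over $J$. Let $Y_{IJ}$ be the set of points over $J$ having a neighbour over $I$.

\begin{lemma}[Existence of grids]\label{lem:grid}
For all $m$ and $\delta$ there is an integer $M$ such that the following holds for every $L\geq1$ and all $n\geq n_0(m,\delta,L)$. Put $\ell=M^{-n}$. If a bipartite graph satisfies
\begin{equation}\label{eq:W}
W:=\sum_{I,J}\min\{\abs{X_{IJ}},\abs{Y_{IJ}}\}>\ell^{-\delta}N,
\end{equation}
where $I$, $J$ run over the $M$-adic intervals of length $\ell$, then it has an $(m,M,L)$-grid in a rectangle with both sides at least $\ell$.
\end{lemma}

\begin{proof}
Put $\gamma=\delta^2/32$. Choose $M$ with $\delta\log M\geq44$ and $\gamma M^{\delta/2}\geq16m$.

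For each $I$, $J$ in~\eqref{eq:W}, form as many disjoint pairs in $X_{IJ}\times Y_{IJ}$ as possible. These pairs need not be edges. Let $(x,y)$ be uniformly distributed on the resulting $W$ pairs. Write $I^p$ and $J^q$ for the $M$-adic intervals of depths $p$ and $q$ containing $a_x$ and $b_y$. By construction, $x$ has a neighbour over $J^n$ and $y$ has a neighbour over $I^n$.

\emph{Step 1: branching at many scales.} Let $\deg x$ be the number of pairs containing $x$. These pairs have distinct values of $J^n$. So if $w_q$ is the conditional probability of the observed value of $J^{q+1}$ given $(x,J^q)$, then $\prod_{q<n}w_q=1/\deg x$. By~\eqref{eq:W}, $\deg x\geq\ell^{-\delta}/8$ with probability at least $7/8$.

Since an interval has $M$ children, $\Prob(w_q\leq e^{-r}/M)\leq e^{-r}$ for $r>0$. Thus $\Ex(\log(1/w_q)-\log M)_+\leq1$. By Markov's inequality, the sum of these positive parts is at most $8n$ with probability at least $7/8$. So with probability at least $3/4$,
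\[ \sum_{q<n}\min\{\log(1/w_q),\log M\}\geq\delta n\log M-11n\geq\tfrac34\delta n\log M. \]
Call a child of $J^q$ \emph{light} if its probability given $(x,J^q)$ is at most $M^{-\delta/2}$. On the event just described, $J^{q+1}$ is light for at least $\delta n/4$ values of $q$. The same holds with $x$ and $y$ exchanged.

Now choose $p,q\in\{0,\dots,n-1\}$ uniformly and independently of everything else. Then $I^{p+1}$ and $J^{q+1}$ are both light with probability at least $\frac12(\delta/4)^2=\gamma$. Say that $(x,J^q)$ is \emph{spread} if the light children have total conditional probability at least $\gamma/4$. The probability that $J^{q+1}$ is light while $(x,J^q)$ is not spread is at most $\gamma/4$. Hence
\begin{equation}\label{eq:spread}
\Prob\bigl((x,J^q)\text{ and }(y,I^p)\text{ are both spread}\bigr)\geq\gamma/2.
\end{equation}

\emph{Step 2: mixing at most scales.} We discard the event $\max\{p,q\}>n-L$, which has probability at most $2L/n$. Let the \emph{type} $Z$ of $x$ record over which of the $M^L$ subintervals of $J^q$ of depth $q+L$ it has a neighbour. There are at most $2^{M^L}$ types, and $Z$ does not depend on $p$. Define the type $Z'$ of $y$ symmetrically.

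Given the rectangle $I^p\times J^q$, call a value of $Z$, $Z'$, $I^{p+L}$, or $J^{q+L}$ \emph{common} if its conditional probability is at least $\eta$. Consider the following events and their mirror images.
\begin{enumerate}
\item[(i)] The observed type $Z$ is not common.
\item[(ii)] Given $(x,J^q)$, the probability that $J^{q+L}$ is not common exceeds $\gamma/8$.
\item[(iii)] In the rectangle $I^p\times J^q$, some common value of $Z$ never occurs together with some common value of $I^{p+L}$.
\end{enumerate}
The first has probability at most $2^{M^L}\eta$. The second has probability at most $8M^L\eta/\gamma$, by Markov's inequality.

For the third, fix $q$. For each type $z$, the sequence $f^z_p=\Prob(Z=z\mid I^p,J^q)$ is a martingale in $p$. Its increments are orthogonal, so
\[ \sum_{p=0}^{n-L}\sum_z\Ex(f^z_{p+L}-f^z_p)^2\leq L\sum_z\Ex(f_n^z)^2\leq L. \]
On a rectangle satisfying~(iii), the conditional expectation of $\sum_z(f^z_{p+L}-f^z_p)^2$ is at least $\eta^3$. Thus~(iii) has probability at most $L/(n\eta^3)$.

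\emph{Step 3: the grid.} Take $\eta$ small and then $n$ large. By~\eqref{eq:spread}, there is an outcome $(x,y,p,q)$ that is spread on both sides and avoids all the events of Step~2. Given $(x,J^q)$, the common values of $J^{q+L}$ inside light children have total probability at least $\gamma/8$. They therefore occupy at least $\gamma M^{\delta/2}/8\geq2m$ children. Taking every second such child, we get common intervals $J_1<\dots<J_m$ with the required gaps, all recorded in the type $Z$. In the same way we get common intervals $I_1<\dots<I_m$ recorded in $Z'$.

The type $Z$ is common and~(iii) fails, so over each $I_i$ there is a point $x_i$ of type $Z$. It has a neighbour over every $J_j$. The points $y_j$ are obtained symmetrically.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Take $m=d+5$. Choose $M$ from Lemma~\ref{lem:grid} with $\delta/2$ in place of $\delta$, then $L$ from Lemma~\ref{lem:nogrid}, and then $\ell=M^{-n}$ with $n$ large. If all curved coefficients of $k$ are at most $\ell$ in absolute value, Lemma~\ref{lem:flat} gives the cover.

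Otherwise $\kappa_{IJ}\geq\ell^{2d+1}/C_d$ for every rectangle with sides at least $\ell$, because undoing the rescaling multiplies the size of the curved part by at most $C_d\ell^{-2d}$. For small $\ell$, Lemma~\ref{lem:nogrid} then shows that $\{s\leq\ell^{2d+2}\}$ has no grid in such a rectangle. By Lemma~\ref{lem:grid}, this graph satisfies $W\leq\ell^{-\delta/2}N$. Its edges are contained in the blocks
\[ \{x:a_x\in I\}\times\bigcup_{J:\,\abs{Y_{IJ}}\leq\abs{X_{IJ}}}Y_{IJ}\qquad\text{and}\qquad\Bigl(\bigcup_{I:\,\abs{X_{IJ}}<\abs{Y_{IJ}}}X_{IJ}\Bigr)\times\{y:b_y\in J\}, \]
one for each $I$ and one for each $J$. Their total weight is at most $N+W$. On each of them, $k(a_x,b_y)$ is within $C_d\ell$ of a function of $x$ alone or of $y$ alone. Applying Lemma~\ref{lem:flat} to each gives total weight at most $C\ell^{-\delta/2}\log^2(1/\ell)N\leq\ell^{-\delta}N$. No step distinguishes points with the same data.
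\end{proof}

\section{Covers on Surfaces}\label{sec:surfaces}

\subsection{Nondegenerate costs}\label{sec:smooth}
In this subsection $X$ and $Y$ lie in the unit disc of $\R^2$. On the product of two discs of radius $2$, the cost satisfies
\begin{equation}\label{eq:bounds}
\norm c_{C^j}\leq\Lambda_j\quad(j\geq0),\qquad\abs{\det D^2_{xy}c}\geq1/\Lambda_0.
\end{equation}
Constants depend only on $\delta$ and on the $\Lambda_j$. We will need this uniformity later.

\begin{proposition}[Covers for nondegenerate costs]\label{prop:smooth}
For every $t>0$, a $(t,Ct)$-cover can be listed in $CN(1+t^{-\delta})$ operations. The values of $s$ are needed only up to an error that is a small fixed multiple of $t$.
\end{proposition}

The proof repeats one refinement step. Put $d=\lceil1/\delta\rceil$.

\begin{lemma}[Refinement]\label{lem:step}
There are constants $\lambda,\tau_0,\rho_0\in(0,1)$ with the following property. Let $A$, $B$ have positive diameters at most $\rho\leq\rho_0$. Suppose that $0\leq s\leq T$ on $A\times B$, where $T\geq\rho^d$. In $C(\abs A+\abs B)$ operations, the pairs with $s\leq\tau_0T$ can be covered by sub-blocks of total weight at most $\lambda^{-\delta}(\abs A+\abs B)$. On each sub-block, one of $\diam A$, $\diam B$, or the bound $T$ is reduced by the factor $\lambda$.
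\end{lemma}

\begin{proof}
Fix $x_0\in A$, and let $x_1=x_0+re$, $\norm e=1$, be a farthest point of $A$ from $x_0$. Define $y_0$ and $y_1=y_0+r'e'$ in the same way.

\emph{Step 1: a normal form.} Write $\Delta(x,y)=\Delta(x,x_0;y,y_0)$, which is defined through $c$ on the whole product of discs. On the block, $\abs\Delta\leq2T$. The functions
\[ \Phi(x)=\Delta(x,y_1)/r',\qquad\Psi(y)=\Delta(x_1,y)/r \]
are difference quotients of $c$, so their derivatives are uniformly bounded. With $H=D^2_{xy}c(x_0,y_0)$, their gradients at $x_0$ and $y_0$ are $He'+O(\rho)$ and $H^Te+O(\rho)$.

Choose a unit vector $w$ making an angle of at least $\pi/4$ with both lines $\R e$ and $(He')^\perp$. Choose a unit vector $w'$ with $w^THw'=0$. Then $\abs{w^THe'}$ and $\abs{e^THw'}$ are bounded below. Put
\[ a(x)=(x-x_0)\cdot w^\perp,\qquad b(y)=(y-y_0)\cdot w'^\perp. \]
For small $\rho_0$, the maps $(a,\Phi)$ and $(b,\Psi)$ are coordinate systems with uniform bounds on neighbourhoods of uniform size. The coordinate vectors $\partial_\Phi$ and $\partial_\Psi$ are parallel to $w$ and $w'$, so $\partial_\Phi\partial_\Psi\Delta$ vanishes at the origin. On the block,
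\[ \abs a\leq r,\quad\abs\Phi\leq\min\{2T/r',Cr\},\quad\abs b\leq r',\quad\abs\Psi\leq\min\{2T/r,Cr'\}. \]
In particular $\abs{a\Psi}$, $\abs{\Phi b}$, and $\abs{\Phi\Psi}$ are at most $CT$.

Integrate the mixed Hessian of $\Delta$ over the product of the two coordinate paths $0\to(a,0)\to(a,\Phi)$ and $0\to(b,0)\to(b,\Psi)$. The first legs contribute $\Delta(a,0;b,0)$. In the other three contributions we freeze the mixed Hessian at the origin. This gives
\begin{equation}\label{eq:normal}
\Delta(x,y)=k(a,b)+c_1a\Psi+c_2\Phi b+O(\rho T)\qquad\text{on }A\times B,
\end{equation}
where $\abs{c_1},\abs{c_2}\leq C$ and $k$ is the Taylor polynomial of degree $d$ of $\Delta(a,0;b,0)$. The Taylor remainder is $O(\rho^{d+1})=O(\rho T)$. It follows that $\abs k\leq CT$ on the block.

\emph{Step 2: the size of the polynomial.} Suppose that $A$ meets at most $m_0$ squares of a lattice of side $\lambda r/2$. We then split $A$ along these squares and are done, provided that $m_0\leq\lambda^{-\delta}$. We treat $B$ in the same way.

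If neither split applies, we claim that the coefficients of $k(r\,\cdot,r'\,\cdot)$ are at most $C\lambda^{-2d}T$. Here $m_0$ and $C$ can be chosen independently of $\lambda$. Since $k$ vanishes on both axes, the coefficients are at most $Crr'$, which suffices when $T\geq\lambda rr'$. If $T<\lambda rr'$, then $\abs\Phi\leq2\lambda r$ on $A$. The part of $A$ with $a$ in a given interval of length $2\lambda r$ therefore meets at most $C$ squares. For large $m_0$, the set $a(A)$ must contain $d+1$ values separated by $\lambda r$. The same holds for $b(B)$, and Lagrange interpolation proves the claim.

Now $s(x,y)=s(x,y_0)+s(x_0,y)-s(x_0,y_0)+\Delta(x,y)$. So for a suitable $\Gamma=C\lambda^{-2d}\geq1$, the function $s/(\Gamma T)$ is within $C\rho$ of a normalized model $\hat s$ with
\[ a_x=\tfrac12+a(x)/(4r),\qquad b_y=\tfrac12+b(y)/(4r'). \]
A constant of size $C\rho$ is added to make $\hat s$ nonnegative.

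\emph{Step 3: finding the cover.} Apply Proposition~\ref{prop:model} with $\delta/(2d+2)$ in place of $\delta$ to get a small $\ell$. Put $\lambda=\ell^{1/(2d+2)}$ and $\tau=\ell^{2d+2}$. The data of $x$ in the model are Lipschitz functions of
\[ \bigl((x-x_0)/r,\ s(x,y_0)/T,\ s(x,y_1)/T\bigr)\in[-1,1]^4. \]
Round this vector, and the corresponding vector for $y$, to a sufficiently fine fixed lattice. This divides $A$ and $B$ into a bounded number of classes. For small $\rho_0$, we have $\abs{\hat s-s/(\Gamma T)}\leq\tau/8$, and replacing both points of a pair by class representatives changes $s/(\Gamma T)$ by at most $\tau/8$.

Mark a pair of classes if $s\leq\tau\Gamma T/2$ at its representatives. Every pair of points with $s\leq\tau T/4$ lies in a marked pair, and marked representatives satisfy $\hat s\leq\tau$. Apply Proposition~\ref{prop:model} to the model in which every point carries the data of its representative. It covers the marked pairs by blocks that are unions of classes and have total weight at most $\lambda^{-\delta}(\abs A+\abs B)$. At the representatives in these blocks,
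\[ s\leq C\ell\Gamma T\leq C\lambda^2T\leq\lambda T/4 \]
when $\lambda$ is small.

The number of classes is bounded. So in constant time we can search all families of such blocks, and take the lightest that covers the marked pairs and has $s\leq\lambda T/2$ at all representatives. Then $s\leq\lambda T$ on its blocks. Take $\tau_0=\tau/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
If $t$ is bounded below by a constant, Lemma~\ref{lem:prune} suffices. Otherwise put $\rho=t^\delta\leq\rho_0$, so that $\rho^d\leq t$. Divide $X$ and $Y$ into $O(\rho^{-2})$ sets of diameter at most $\rho$, and prune every product of two of them. The resulting blocks have $s\leq T=C$ and total weight $O(\rho^{-2}N)$.

Output a block if $T\leq t/\tau_0$. Prune and output it if $\min\{r,r'\}\leq t$, since its oscillation is then at most $Ct$. Otherwise replace it using Lemma~\ref{lem:step}. The recursion has depth at most $3\log(1/t)/\log(1/\lambda)+C$, so it multiplies the weight by at most $Ct^{-3\delta}$. The total work is $CNt^{-O(\delta)}$. Each test of $s$ in Lemma~\ref{lem:step} has a margin proportional to $T$, and errors in Lemma~\ref{lem:prune} can be absorbed into $\omega$ and $t$. This gives the last assertion.
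\end{proof}

Covering the compact sets by finitely many small coordinate discs proves Theorem~\ref{thm:cover} in case~(a).

\subsection{Singularities on the diagonal}
For dyadic $D$, the pairs with $D\leq\norm{x-y}\leq2D$ are covered by products of two discs of radius $D/100$ at distance comparable to $D$. Each point is used a bounded number of times, and the nonempty products are found by sorting.

In case~(c), project both discs stereographically from one of the six coordinate poles that is far from them. Up to functions of $x$ alone and $y$ alone, the cost becomes the planar cost $-\log\norm{x-y}$, whose mixed Hessian has determinant $-\norm{x-y}^{-4}$. Dilation changes this cost by a constant. After dilating by $1/D$ and subdividing a bounded number of times, \eqref{eq:bounds} holds uniformly. There are $O(\log(2/\eps))$ values of $D$, and pairs with $x=y$ have infinite slack. So Proposition~\ref{prop:smooth} proves case~(c).

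In case~(d), the determinant is $p^2(p-1)\norm{x-y}^{2p-4}$. For $D\geq t^{1/p}$ we apply Proposition~\ref{prop:smooth} to $c/D^p$ at level $t/D^p$. The remaining pairs lie in products of nearby squares of side $t^{1/p}$. These have oscillation at most $Ct$ and are pruned. This proves case~(d).

\subsection{The cut locus}\label{sec:cut}
It remains to treat $c=\frac12d_\Sigma^2$. By Lemma~\ref{lem:prune} we may assume that $t$ is small. Let $\rho$ be a power of two in $(t^\delta/2,t^\delta]$. For a small fixed $r_0$, the pairs at distance at most $r_0$ are handled by Proposition~\ref{prop:smooth}.

Consider a minimizing geodesic of length at least $r_0$, and let $\theta\mapsto z_\theta$ be a coordinate line segment crossing it transversally at its midpoint $z_0$. The functions
\[ f(x,\theta)=d_\Sigma(x,z_\theta),\qquad g(y,\theta)=d_\Sigma(z_\theta,y),\qquad G=f+g \]
are smooth and positive for $x$, $y$ near the endpoints and $\abs\theta\leq2\theta_0$. Every nearby minimizing geodesic passes through some $z_\theta$ with $\abs\theta<\theta_0$. By compactness, finitely many such charts account for all minimizing geodesics of length at least $r_0$. We work in one of them, and primes on functions denote derivatives in $\theta$.

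By the triangle inequality,
\begin{equation}\label{eq:S}
S(x,y,\theta):=\tfrac12G(x,y,\theta)^2+u(x)+v(y)\geq s(x,y)\geq0.
\end{equation}
Call $(x,y,\theta)$ \emph{active} if $\abs\theta\leq\theta_0$ and $S(x,y,\theta)=s(x,y)\leq t$. We must cover the pairs that occur in active triples. At such a triple $G$ is minimal in $\theta$, so
\begin{equation}\label{eq:active}
G'=0,\qquad G''\geq0,\qquad\abs{G'''}\leq C\sqrt{G''}.
\end{equation}
The last bound follows from $G''h^2/2+G'''h^3/6+Ch^4\geq0$ for $\abs h\leq\theta_0$.

The gradient $\nabla_xf$ is a unit vector whose angle $\varphi$ satisfies $\varphi'\neq0$, because $\exp_x^{-1}z_\theta$ moves transversally to the radial direction. In an orthonormal frame,
\begin{equation}\label{eq:cinematic}
\det(\nabla f,\nabla f')=\varphi'\neq0,\qquad\det(\nabla f',\nabla f'')=(\varphi')^3\neq0.
\end{equation}
This is the cinematic curvature property of distance functions; compare~\cite{Sogge}. We take the charts so small that, for each $\theta$, the map $x\mapsto(f',f'')$ is a bi-Lipschitz coordinate system with uniform bounds on a slightly larger neighbourhood. The same applies to $g$.

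\begin{definition}[Cell]
A \emph{cell of size $E$} is a product $A\times B\times\Theta$, where $\diam A,\diam B\leq E$ and $\Theta\subset[-\theta_0,\theta_0]$ is an interval of length at most $\sqrt E$.
\end{definition}

In the next two lemmas the cell has size $E\in(t,\rho^2]$, and the work is at most $C(\abs A+\abs B)t^{-O(\delta)}\log N$. We will need minima of $S(x,y,\cdot)$ over intervals. These can be computed to accuracy $Ct^2$ in $Ct^{-O(\delta)}$ operations. To do so, interpolate by polynomials of degree $\lceil2/\delta\rceil$ on pieces of length $\rho$, and minimize the polynomials by root isolation.

\begin{lemma}[Away from conjugate points]\label{lem:regular}
The pairs in active triples of the cell with $G''\geq\rho^2E$ can be covered by blocks on which $s\leq Ct$.
\end{lemma}

\begin{proof}
We treat separately the $O(\log(1/t))$ dyadic ranges $D\leq G''\leq2D$. Divide $\Theta$ into at most $C/\rho$ intervals of length at most $c_0\sqrt D$, where $c_0$ is a small constant. Fix one of them, with centre $\theta_*$. A subscript $*$ denotes evaluation at $\theta_*$. Use the coordinates
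\[ \xi=\Bigl(\frac{f'_*(x)}{D^{3/2}},\frac{f''_*(x)}D\Bigr),\qquad\eta=\Bigl(\frac{g'_*(y)}{D^{3/2}},\frac{g''_*(y)}D\Bigr),\qquad\sigma=\frac{\theta-\theta_*}{\sqrt D}. \]
All $\xi$-derivatives of positive order of a smooth function of $x$ are $O(D)$, and similarly for $\eta$.

Divide the $\xi$- and $\eta$-planes into squares of side $c_0$. By~\eqref{eq:active}, a pair of squares containing one of our triples satisfies
\begin{equation}\label{eq:test}
\abs{\xi_1+\eta_1}\leq5c_0,\qquad\tfrac34\leq\xi_2+\eta_2\leq3,\qquad\abs{G'''_*}\leq C_1\sqrt D
\end{equation}
throughout, with $C_1$ independent of $c_0$. Retain a pair of occupied squares if~\eqref{eq:test} holds at one chosen pair of its points. Each square is used a bounded number of times.

On a fixed enlargement of a retained pair, write $G=f_*+g_*+D^2F$. Then
\[ F(\xi,\eta,\sigma)=(\xi_1+\eta_1)\sigma+(\xi_2+\eta_2)\frac{\sigma^2}2+\frac{G'''_*}{\sqrt D}\,\frac{\sigma^3}6+\sigma^4R(x,y,\sqrt D\sigma) \]
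with $R$ smooth, so all derivatives of $F$ are uniformly bounded. We have $F_{\sigma\sigma}\geq1/2$ for $\abs\sigma\leq\sigma_0$, where $\sigma_0$ does not depend on $c_0$. If $c_0$ is small, $F$ has a unique minimum on this interval, and the minimum is interior. By the implicit function theorem, the minimum value $F_0(\xi,\eta)$ has uniformly bounded derivatives.

Put $\tilde c=\frac12(f_*+g_*+D^2F_0)^2$. Then $\tilde c\geq c$, with equality at our active pairs. Let $\bar f$, $\bar g$ be the values of $f_*$, $g_*$ at the chosen pair. Up to functions of $\xi$ alone and $\eta$ alone,
\[ \frac{\tilde c}{D^2}=\frac{f_*-\bar f}D\cdot\frac{g_*-\bar g}D+(f_*+g_*)F_0+\frac{D^2F_0^2}2, \]
which is uniformly bounded in every $C^j$. In the original coordinates, at the minimizing $\theta$,
\[ D^2_{xy}\tilde c=\nabla f\otimes\nabla g-\frac G{G''}\,\nabla f'\otimes\nabla g'. \]
By~\eqref{eq:cinematic}, its determinant has size comparable to $1/D$. Each of the two coordinate changes multiplies the determinant by a factor comparable to $D^{5/2}$, and division of the cost by $D^2$ multiplies it by $D^{-4}$. So, after a fixed dilation, the rescaled cost satisfies~\eqref{eq:bounds} uniformly.

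Apply Proposition~\ref{prop:smooth} to the slack $(\tilde c+u+v)/D^2\geq0$ at level $t/D^2$. On the resulting blocks, $s\leq\tilde c+u+v\leq Ct$.
\end{proof}

\begin{lemma}[Near conjugate points]\label{lem:conjugate}
One can list blocks on which $s\leq Ct$, and cells of size $\rho E$, with the following properties. Every active triple of the cell with $G''<\rho^2E$ has its pair in one of the blocks or lies in one of the new cells. Each point belongs to at most $C\log^C(1/t)$ of the blocks and cells.
\end{lemma}

\begin{proof}
\emph{Step 1: shrinking the diameters.} On the cell, $G'''$ is within $CE\leq C\rho\sqrt E$ of a single affine function of $\theta$, found by interpolation at one pair $(x,y)$. By~\eqref{eq:active}, the values of $\theta$ that we need therefore lie in a subinterval $\Theta_1$ on which $\abs{G'''}\leq C\rho\sqrt E$ for all pairs of the cell. Fix $\theta_*\in\Theta_1$. Our triples satisfy
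\[ \abs{f'_*(x)+g'_*(y)}+\abs{f''_*(x)+g''_*(y)}\leq C\rho E. \]
Put $E_1=c_3\rho E$, with a small constant $c_3$ chosen below. By sorting on $(f'_*,f''_*)$ and $(g'_*,g''_*)$, we cover the required pairs by products $A_1\times B_1$ of sets of diameter at most $E_1$. Each point is used a bounded number of times, and $\abs{G'}+\abs{G''}\leq C\rho E$ on $A_1\times B_1\times\Theta_1$. Fix one such product. It remains to shorten $\Theta_1$.

\emph{Step 2: comparing two sources.} Fix $y_0\in B_1$. For $x,x'\in A_1$ put
\[ h_{xx'}(\theta)=S(x,y_0,\theta)-S(x',y_0,\theta). \]
For all $y\in B_1$,
\begin{equation}\label{eq:compare}
\abs{S(x,y,\theta)-S(x',y,\theta)-h_{xx'}(\theta)}\leq C_2E_1\norm{x-x'}.
\end{equation}
Up to a constant, $h=h_{xx'}$ is the product of $f(x,\cdot)-f(x',\cdot)$ with the average of $G(x,y_0,\cdot)$ and $G(x',y_0,\cdot)$. This average is bounded below, and its first two derivatives are small. Since $x\mapsto(f',f'')$ is bi-Lipschitz and $\abs{\Theta_1}\leq\rho$, one of $\abs{h'}$ and $\abs{h''}$ is at least $\norm{x-x'}/C$ throughout $\Theta_1$. Both are at most $C\norm{x-x'}$. Thus $h$ is monotone, convex, or concave, and for every interval $J\subset\Theta_1$,
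\begin{equation}\label{eq:osc}
\abs J^2\norm{x-x'}\leq C\osc_Jh,\qquad\abs J\sup_J\abs{h'}\leq C\osc_Jh.
\end{equation}
Call $J$ \emph{long} if $\abs J>\sqrt{\rho E}$ and \emph{short} otherwise. We choose $c_3$ so small that
\begin{equation}\label{eq:long}
C_2E_1\norm{x-x'}\leq\tfrac1{12}\osc_Jh_{xx'}\qquad\text{for long }J.
\end{equation}

\emph{Step 3: grouping the sources.} A \emph{group} is a pair $(A',J)$, where $A'\subset A_1$ and $J$ is a dyadic subinterval of $\Theta_1$. It has \emph{level} $T$ if $\osc_Jh_{xx'}\leq T$ for all $x,x'\in A'$. We maintain a family of groups such that $(x,\theta)$ belongs to one of them whenever $(x,y,\theta)$ is active. We start from $(A_1,\Theta_1)$, at level $C$. Short groups are left alone.

To refine a long group of level $T$, define
\[ e_x(\theta)=\max_{x'\in A'}\bigl\{h_{xx'}(\theta)-C_2E_1\norm{x-x'}\bigr\}. \]
By~\eqref{eq:S} and~\eqref{eq:compare}, $e_x(\theta)\leq t$ at active triples. Cut $J$ into $1/\rho$ equal pieces. By~\eqref{eq:osc}, each $h_{xx'}$, and hence each $e_x$, varies by at most $C\rho T$ on a piece.

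We can compute $e_x$ at the midpoints of the pieces up to an error $C\rho T$, in $C\rho^{-3}\abs{A'}$ operations. Indeed, $E_1\diam A'\leq CT$ by~\eqref{eq:long}. So it suffices to divide $A'$ into $O(\rho^{-2})$ parts of diameter at most $\rho\diam A'$ and to keep only a minimizer of $S(\cdot,y_0,\theta)$ in each part. In this way we \emph{mark} pieces for each $x$. Every piece containing an active $\theta$ for $x$ is marked, and $e_x\leq T':=t+C\rho T$ on marked pieces.

Let $H_x$ be the convex hull of the marked pieces. Partition it into the maximal dyadic unions of pieces $J'$ whose concentric triple $3J'$ lies in $H_x$, together with the leftover single pieces. This gives $O(\log(1/\rho))$ intervals. Assign $x$ to those that contain a marked piece. For each $J'$, the points assigned to it form a new group.

We claim that each new long group has level $C(t+\rho T)$. This is clear if $J'$ is a single piece. Otherwise let $x$, $x'$ be assigned to $J'$, and put $h=h_{xx'}$ and $\zeta=T'+C_2E_1\norm{x-x'}$. Then $h\leq\zeta$ at both ends of $H_x$ and at a point of $J'$. Also $h\geq-\zeta$ at both ends of $H_{x'}$ and at a point $\theta_1\in J'$. If $h$ is monotone, then $\abs h\leq\zeta$ on $J'$. If $h$ is convex, then $h\leq\zeta$ on $3J'$, and for $\theta\in J'$,
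\[ h(\theta)\geq2h(\theta_1)-h(2\theta_1-\theta)\geq-3\zeta. \]
The concave case is symmetric. So $\osc_{J'}h\leq6\zeta$, and~\eqref{eq:long} gives $\osc_{J'}h\leq12T'$. This proves the claim.

After $\lceil1/\delta\rceil$ rounds, all long groups have level $Ct$. Each round multiplies by $O(\log(1/t))$ both the number of groups containing a given $x$ and the number containing a given $\theta$. So both numbers are at most $C\log^C(1/t)$. Finally, enlarge the interval of each short group to its largest short dyadic ancestor. Group the targets in the same way.

\emph{Step 4: combining the two sides.} An active triple belongs to a source group $(A',J)$ and a target group $(B',J')$, and the intervals $J$, $J'$ are nested. If both are short, they are equal. For each such interval $J$, we form one cell of size $\rho E$ from all sources and all targets in groups with that interval.

Otherwise we may assume by symmetry that $J$ is long and $J'\subset J$. Let $B''$ consist of all targets belonging to a group whose interval lies in $J$. By~\eqref{eq:compare} and~\eqref{eq:long}, the function $\tilde s=\min_{\theta\in\bar J}S$ has oscillation at most $Ct$ on $A'\times B''$. It satisfies $\tilde s\geq s$, with equality at our active pair. Lemma~\ref{lem:prune}, applied to $\tilde s$, gives the required block. The two multiplicity bounds of Step~3 show that each point is used at most $C\log^C(1/t)$ times.
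\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover} in case~(b)]
Divide each chart into cells of size $\rho^2$, so that each point lies in $O(\rho^{-5})$ cells. Apply Lemmas~\ref{lem:regular} and~\ref{lem:conjugate} to every cell of size greater than $t$, and continue with the new cells. A cell of size at most $t$ has oscillation at most $Ct$, since $c$ is Lipschitz, and is finished by Lemma~\ref{lem:prune}.

There are at most $\lceil1/\delta\rceil$ generations. Each multiplies the number of cells containing a point by at most $C\log^C(1/t)$. The total work is therefore at most $CNt^{-O(\delta)}\log N$, and every pair that occurs in an active triple is covered.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:cover}.

\begin{remark}[The continuous problem]\label{rem:convergence}
In case~(b), suppose that the discrete measures converge weakly to $\mu$ and $\nu$, that $\nu$ has an almost everywhere positive density, and that $\eps\to0$. This includes the non-smooth data considered in~\cite{HT}. A standard argument shows that
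\[ \bar u(x)=\max_{y\in Y}\{-c(x,y)-v(y)\}, \]
shifted to have mean zero, converges uniformly to the mean-zero $c$-convex optimal potential. Indeed, $\bar u$ and its $c$-transform $\bar v$ are uniformly Lipschitz, and their slack is at most $s$ on $X\times Y$. So every subsequential limit is an optimal dual pair. The gradient of the limit of $\bar v$ is determined almost everywhere by the optimal plan~\cite{McCann}. This determines both limits up to a constant.
\end{remark}

\section{Conclusion}

We have shown that discrete optimal transport on a smooth closed surface can be solved to any inverse polynomial accuracy with almost linear work, for masses of polynomially bounded denominator. The result covers both spherical costs of~\cite{HT} under Hypothesis~\ref{hyp:cost}, and it allows arbitrarily irregular point clouds. The Ma-Trudinger-Wang condition, which governs the regularity of optimal maps, is not needed. The proof uses the dimension, the smoothness of the cost, and the invertibility of its mixed Hessian.

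The constants in Lemma~\ref{lem:grid} and in the flow algorithm are very large, so this is a complexity bound and not yet a practical method. Appendix~\ref{app:limits} describes two ways in which the results cannot be strengthened.

\appendix
\section{Limits of the results}\label{app:limits}

In the setting of Section~\ref{sec:smooth}, one algorithm serves all costs satisfying~\eqref{eq:bounds}, and it accesses the cost only through its values. No such algorithm can be both almost linear in $N$ and polylogarithmic in $1/\eps$.

\begin{proposition}[Dependence on accuracy]
There are constants $\Lambda_j$ with the following property. For all large $n$, any deterministic algorithm that computes $\eps$-solutions for all costs satisfying~\eqref{eq:bounds} needs at least $n^2/2$ cost evaluations on some instance with $N=2n$ and $\eps=e^{-\log^2n}$.
\end{proposition}

\begin{proof}
Take uniform masses on $X=\{(i/n,0)\}$ and $Y=\{(0,j/n)\}$, where $0\leq i,j<n$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=1$. The cost $c=-x\cdot y$ and the costs
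\[ c_{ij}=c-3\eps\,\chi(nx_1-i)\,\chi(ny_2-j) \]
satisfy~\eqref{eq:bounds} with constants independent of $n$, for large $n$.

Run the algorithm on $c$, which vanishes on $X\times Y$. The mean of the output slack over all pairs equals $\sum s\,\Pi\leq\eps$. So at least $n^2/2$ pairs have $s\leq2\eps$. The perturbations have disjoint supports. If fewer than $n^2/2$ evaluations were made, the support belonging to one of these pairs $(i,j)$ was never visited. The algorithm then returns the same potentials for $c_{ij}$, for which they are infeasible.
\end{proof}

\begin{proposition}[Dependence on dimension]
Theorem~\ref{thm:cover} is false for the squared geodesic cost on $\mathbb S^5$.
\end{proposition}

\begin{proof}
We use the standard extremal example for point-line incidences. Take the integer points in $[1,n]\times[1,2n^2]$ and the lines with integer slope in $[1,n]$ and integer intercept in $[1,n^2]$. There are $N=3n^3$ objects and $n^4$ incidences. Represent points and lines by unit vectors $p,q\in\R^3$, so that incidence means $p\cdot q=0$.

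Put $x=pp^T$ and $y=-qq^T$, which lie on the unit sphere of the symmetric $3\times3$ matrices. Their distance is $\pi/2+\arcsin((p\cdot q)^2)$. So $s=c-\pi^2/8$ vanishes at incidences, and at all other pairs it is at least $N^{-C}$ for an absolute constant $C$. For $t=\eps=N^{-C-1}$ and large $N$, the blocks of a $(t,Kt)$-cover contain only incidences. Two points lie on at most one line, so each block has a side with one element. The weight is therefore at least $n^4=(N/3)^{4/3}$. This exceeds $KN^{1+\delta}\eps^{-\delta}$ for small $\delta$ and large $N$.
\end{proof}

\end{document}
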